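# Optimal Noise for Private Markov Chain Stochastic Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noisy stochastic gradient methods owe much of their privacy to the secrecy of the sampled indices. When the indices follow a Markov chain, the gradients of the other examples reveal where the chain is, and the usual amplification arguments fail. For every transition matrix on $n$ examples and every number $T$ of iterations, we determine the least Gaussian noise that makes the whole trajectory $(1,\delta)$-differentially private, for $\delta\le 1/(nT)$ and up to logarithmic factors. No mixing or reversibility is assumed. The answer is given by an explicit recursion that can be evaluated in polynomial time. For symmetric transition matrices it has a closed form in terms of Markov bridges, and a single linear loss attains it. The spectral gap does not determine the answer: chains with gaps of the same order need variances ranging from constant to $n$. Combined with algorithmic stability, these results give population risk bounds for private Markov chain SGD and SGDA, with a matching lower bound for symmetric chains.

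## 1 Introduction

Stochastic gradient descent (SGD) and stochastic gradient descent ascent (SGDA) often visit the training examples along a Markov chain. The standard instance is a model carried by a random walk through a network whose nodes hold the data. Wang, Lei, Ying and Zhou [1] showed that the resulting methods, MC-SGD and MC-SGDA, satisfy the same on-average stability bounds as with independent sampling. They proposed differentially private versions as a direction for further study.

Privacy is more delicate than on-average stability. Suppose each example is used about $T/n$ times. If the indices are public, privacy requires noise variance of order $T/n$. If they are secret and independent, variance about $1+T/n^2$ is enough [2,3]. This amplification is what allows noisy SGD to reach the optimal private learning rate [4].

With Markov sampling, the other examples can act as beacons. By averaging their noisy gradients, an observer can locate the chain and concentrate on the times at which the target example was probably used. How well this works depends on the noise, the geometry of the chain and the adaptivity of the gradients. We determine the outcome for each individual chain.

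**Main contribution:**

- For every transition matrix and horizon, we prove that the least private noise variance equals an explicit quantity $\Psi$, up to logarithmic factors. Both bounds hold for the given chain, rather than for the worst chain in a class.

- For symmetric transition matrices, we reduce the answer to
$$\Phi=\max_a\min_{m\ge1}\{m+N_a\,q_a(m)\}.$$
Here $N_a$ is the expected number of visits to $a$ starting from $a$. The quantity $q_a(m)$ is the average posterior probability of an actual visit to $a$, given the positions $m$ steps before and after it. The proof uses a Harnack inequality in time that holds for all symmetric chains.

- We bound the population risk of private MC-SGD and MC-SGDA. For symmetric chains and dimension $d$ at least polylogarithmic, the contribution of privacy to the risk is $\sqrt{d\Phi/T}$, up to logarithmic factors.

**Organization of the paper:** Subsection 1.1 reviews earlier work and Section 2 sets up the problem. Section 3 treats arbitrary chains. Section 4 treats symmetric chains and population risks. Section 5 concludes, and the appendix contains the proofs.

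### 1.1 Related Work

**Stability and Generalization with Markov Sampling.** On-average stability under Markov sampling was established in [1]. It has since been studied for general data-independent schedules [5] and for decentralized methods [6]. Our risk bound uses the pathwise stability estimate of [1], whose non-smooth form goes back to [7].

**Privacy Amplification by Sampling.** Tight or nearly tight results are known for independent subsampling [2,3], shuffling [8] and random allocation [9]. Dong and Ganesh [10] analyze a scheme in which the participations of an example are dependent in time. The analyses in [9,10] remove all examples other than the target. That reduction is unavailable when a single chain selects all the examples.

**Privacy of Random Walks.** Cyffers and Bellet [11] and Cyffers, Bellet and Upadhyay [12] bound what one node learns when the model passes through it. Their observer does not see the intermediate iterates. In network shuffling [13], each report performs its own walk before it is released. A recent analysis of private random-walk SGD [14] uses amplification from mini-batch subsampling. We are not aware of published matching bounds for each individual sampling chain when all iterates are released.

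## 2 Problem Setting and Target of Analysis

Throughout, $n\ge2$, $T\ge4$, $\epsilon\in(0,1]$ and $\delta\in(0,1)$. We put
$$K=\lceil100\log(nT)\rceil,\qquad \ell=\lceil\log(24/\delta)\rceil .$$
The letters $c,C$ denote positive universal constants that may change between occurrences. A tilde, as in $\tilde\Theta$, hides powers of $K$ and $\ell$. Vectors indexed by $[n]$ are row vectors, inequalities between them are entrywise, and $0/0=0$.

**Noisy Gradients with Markov Sampling.** Let $S=(z_1,\dots,z_n)\in\mathcal Z^n$. Let $i_0,i_1,\dots$ be a Markov chain on $[n]$ with transition matrix $P$, independent of $S$. The observer sees the *transcript*
$$y_t=g_t(y_0,\dots,y_{t-1};z_{i_t})+\sigma\xi_t,\qquad 0\le t<T. \tag{1}$$
The *queries* $g_t$ are measurable maps into the unit ball of $\mathbb R^d$, and the $\xi_t$ are independent standard Gaussian vectors. The observer knows $P$ but not the indices. This is the usual model for privacy accounting of noisy gradient methods.

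The transcript is *$(\epsilon,\delta)$-private at $a$* if $\Pr_S(E)\le e^\epsilon\Pr_{S'}(E)+\delta$ for every event $E$ and all $S,S'$ that differ only in entry $a$. It is *$(\epsilon,\delta)$-private* if this holds for every $a$.

**Definition 1 (Optimal noise).** Let $\sigma_*=\sigma_*(P,T,\delta)$ be the infimum of those $\sigma$ for which (1), with $i_0$ uniform, is $(1,\delta)$-private for all $d$, $\mathcal Z$ and queries.

**Private MC-SGD and MC-SGDA.** Let $\mathcal U=\mathcal W\times\mathcal V\subset\mathbb R^d$ be compact and convex, with diameter $D$. Let $f(\mathbf w,\mathbf v;z)$ be convex-concave and $G$-Lipschitz in $\mathbf u=(\mathbf w,\mathbf v)$. Let $g=(\partial_{\mathbf w}f,-\partial_{\mathbf v}f)$ be a choice of subgradients with $\|g\|\le G$. The method is
$$y_t=g(\mathbf u_t;z_{i_t})/G+\sigma\xi_t,\qquad \mathbf u_{t+1}=\mathrm{Proj}_{\mathcal U}(\mathbf u_t-\eta Gy_t), \tag{2}$$
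with output $(\bar{\mathbf w},\bar{\mathbf v})=T^{-1}\sum_{t<T}\mathbf u_t$. All iterates are functions of the transcript. Without projection, they also determine it.

For examples drawn independently from a distribution $\mathcal D$, write $F=\mathbb E_zf(\cdot,\cdot;z)$. As in [1], the weak primal-dual population risk is
$$\triangle^w=\max_{\mathbf v}\mathbb EF(\bar{\mathbf w},\mathbf v)-\min_{\mathbf w}\mathbb EF(\mathbf w,\bar{\mathbf v}).$$
When $\mathcal V$ is a point, (2) is noisy MC-SGD and $\triangle^w$ is its excess population risk.

## 3 Results for General Markov Chains

We first measure what a block of $3m$ steps reveals about the uses of one example during its middle third.

**Definition 2 (Leakage).** Fix $a\in[n]$, an integer $m\ge1$, and $0\le\kappa\le\kappa_m:=1/(4\sqrt m)$. Let $I=\{m,\dots,2m-1\}$ and let $e_a$ be the $a$-th unit vector. For a starting state $x$, put $b_s=\mathbb I_{[s\in I]}P^s(x,a)e_a$. Define $r_0=0$ and, for $s<t\le3m$,
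$$h_{s,t}=(b_s+\kappa r_s)P^{t-s},\qquad r_t(j)=\Big(\sum_{s<t}h_{s,t}(j)^2\Big)^{1/2}. \tag{3}$$
The leakages of one block and of a real horizon $T'>0$ are
$$v(x)=\sum_j\frac{r_{3m}(j)^2}{P^{3m}(x,j)},\qquad V_a(m,\kappa,T')=\max_{x_0}\sum_{k\ge0:\,3mk<T'}\ \sum_xP^{3mk}(x_0,x)\,v(x).$$
Finally,
$$\Psi=\max_a\min_{m\ge1}\{m+V_a(m,\kappa_m,T)\}.$$

**Theorem 1 (Optimal noise for every chain).** For every transition matrix $P$ and every $\delta\le1/(nT)$,
$$\frac{c\,\Psi}{\log^7(nT)}\ \le\ \sigma_*^2\ \le\ C\,\Psi\log^2(1/\delta).$$

**Remark 1.** Up to scaling, $r_t(j)$ measures how much a change in $z_a$ can perturb the observer's belief that the chain is at $j$ at time $t$. The source $b_s$ is the direct effect of using $z_a$. The term $\kappa r_s$ is the effect of later queries chosen to exploit the existing perturbation. Lemma A.2 gives $v\le4m$, so only values $m=O(T)$ matter. Thus $\Psi$ can be computed with polynomially many operations in $n$ and $T$.

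Theorem 1 combines the next two results.

**Theorem 2 (Privacy guarantee).** Let $m\ge1$ and $0<\kappa\le\kappa_m$. For any initial distribution and any queries, the transcript is $(\epsilon,\delta)$-private at $a$ whenever
$$\sigma^2\ge 36\kappa^{-2}+C\ell^2\epsilon^{-2}\big(m+V_a(m,\kappa,T/\ell)\big).$$

**Theorem 3 (Matching attack).** Suppose $i_0$ is uniform and (1) is $(1,1/(nT))$-private for all $d$, $\mathcal Z$ and queries. Then $\sigma^2\ge1/K$, and
$$V_a(m,\kappa_m,T)\le10^4Km\qquad\text{for all $a$ and all integers }m\ge C\sigma^2K^6.$$

For the upper bound in Theorem 1, apply Theorem 2 with $\kappa=\kappa_m$ and the minimizing $m$ for each $a$. For the lower bound, take $m=\lceil C\sigma^2K^6\rceil$ in Theorem 3.

**Remark 2.** The guarantee is proved by revealing the position of the chain once every $3m$ steps. The attack shows that this concession costs little, because beacons can simulate those positions when $m$ slightly exceeds $\sigma^2$. Between the beacons, a linear feedback rule reproduces recursion (3). This use of feedback is reminiscent of Schalkwijk–Kailath coding [15].

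## 4 Results for Symmetric Chains and Population Risks

### 4.1 A Closed Form for the Optimal Noise

The excess risk bounds of [1] assume $P=P^\top$. Under this assumption the feedback term in (3) can be removed. Define
$$N_a(T')=\sum_{0\le t<T'}P^t(a,a),\qquad q_a(m)=\sum_{x,j}\frac{P^m(x,a)^2P^m(a,j)^2}{P^{2m}(x,j)},$$
$$\Phi=\max_a\min_{m\ge1}\{m+N_a(T)q_a(m)\}.$$
For the two-sided chain $(X_t)$ with uniform marginals,
$$q_a(m)=\mathbb E\big[\Pr(X_0=a\mid X_{-m},X_m)\ \big|\ X_0=a\big].$$

**Theorem 4 (Symmetric chains).** Let $P=P^\top$.

(a) (Guarantee) Let $1\le m\le T$. For any initial distribution and any queries, the transcript is $(\epsilon,\delta)$-private at $a$ whenever
$$\sigma^2\ge CK^4m+C\ell^2\epsilon^{-2}\big(m+N_a(T/\ell)q_a(m)\big).$$

(b) (Linear loss) Let $i_0$ be uniform and let $\mathcal Z$ be the unit ball in dimension $d\ge CK^5$. Let $g_t(\cdot;z)=z$, the gradient of $\langle\mathbf w,z\rangle$. If the transcript is $(1,1/(nT))$-private, then $\sigma^2\ge c\Phi/K^{10}$.

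In particular, $\sigma_*^2=\tilde\Theta(\Phi)$ for $\delta\le1/(nT)$.

Write $\gamma$ for the absolute spectral gap and $\Pi$ for the matrix with all entries $1/n$.

**Proposition 5 (Examples).**

(a) For independent sampling, $P=\Pi$, we have $\Phi\asymp1+T/n^2$.

(b) Fix $k$ and let $n=L^k$. Let the chain on $(\mathbb Z/L\mathbb Z)^k$ move each coordinate independently by $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. For $T\ge n^{1+2/k}$, with constants depending on $k$,
$$\Phi\asymp(T/n)^{2/(k+2)}+T/n^2 .$$

(c) Let $T=n^2$. Each of the following symmetric chains has $\gamma\asymp1/n$.

1. Let $n$ be even and $P=(1-\frac1n)B+\frac1n\Pi$, where $B$ resamples uniformly within the current half of $[n]$. Then $\Phi\asymp1$.
2. Let $n$ be odd, with two equal groups and one hub. The hub moves to a uniform other state. Any other state moves to the hub with probability $1/(n-1)$, and otherwise to a uniform state of its own group. Then $\Phi\ge c\sqrt n$.
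3. Let $P=(1-\frac1n)\mathrm{Id}+\frac1n\Pi$. Then $\Phi\asymp n$.

(d) Let $P=(1-\frac1n)\mathrm{Shift}+\frac1n\Pi$, where Shift is the cyclic shift. Let $T=n^3$ and $\delta=n^{-4}$. Then $\Phi=O(n\log n)$, but $\sigma_*^2=\tilde\Omega(n^{3/2})$.

**Remark 3.** Part (c) shows that a slowly mixing chain may give full amplification or none. All transition probabilities of the first two chains are $O(1/n)$, so return probabilities do not explain their difference either. The hub is exposed because a change of group certifies a visit to it. Part (d) shows that the closed form fails without symmetry.

### 4.2 Population Risks of Private MC-SGD and MC-SGDA

**Theorem 6 (Population risk).** Let $N=\max_aN_a(T)$.

(a) (Upper bound) Let $P$ be arbitrary and put $M=d\sigma^2+\sqrt T+N$. With $\eta=D/(4G\sqrt{MT})$, method (2) satisfies
$$\triangle^w\le4GD\sqrt{M/T}.$$

(b) (Lower bound) Let $P$ be symmetric. In the setting of Theorem 4(b), suppose the transcript is $(1,1/(nT))$-private, and let $\mathcal W$ be the unit ball. For any output in $\mathcal W$ computed from the transcript, some distribution $\mathcal D$ gives excess population risk at least
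$$c\min\big\{1,K^{-5}\sqrt{d\Phi/T}\big\}.$$

(c) (Long runs) Let $P$ be symmetric with $\gamma>0$, and let $T\ge n^2(K^4+\ell)\lceil\gamma^{-1}\log(2n)\rceil$. With $\sigma^2=C\ell T/(n\epsilon)^2$ and the step size in (a), method (2) is $(\epsilon,\delta)$-private and
$$\triangle^w\le CGD\Big(\frac1{\sqrt n}+\frac{\sqrt{d\ell}}{n\epsilon}\Big).$$

**Remark 4.** Take $P$ symmetric, $G,D\asymp1$, $d\ge CK^5$, $\delta\le1/(nT)$ and $T\ge\max\{n^2,n/\gamma\}$. Then $N\le2T/n$. Together with the classical $n^{-1/2}$ lower bound, Theorems 4 and 6 show that the best worst-case risk of noisy MC-SGD with a $(1,\delta)$-private transcript is
$$\tilde\Theta\big(\min\{1,\ n^{-1/2}+\sqrt{d\Phi/T}\}\big).$$
The rate in (c) is the optimal private rate of [4], and it contains no factor depending on the chain.

## 5 Conclusion

We determined the noise needed for private Markov chain gradient methods, for each chain and horizon, and derived the resulting population risks. The characterization concerns $\epsilon=1$ and $\delta\le1/(nT)$, and we have not optimized its logarithmic factors. For non-symmetric chains, the lower bound uses queries that depend on time and on past outputs. It remains open whether a fixed convex loss can replace them. The exact dependence on polynomially small $\epsilon$ is also open.

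# Appendix

## A Technical Lemmas

Put $\tau=(nT)^{-50}$ and $\Gamma=(8K)^4$. Write $R_\alpha(\mu\|\mu')=\int(d\mu/d\mu')^\alpha\,d\mu'$.

**Lemma A.1 (Standard inequalities).**

(a) Real martingale differences satisfy $\|\sum_sM_s\|_4\le3(\sum_s\|M_s\|_4^2)^{1/2}$.

(b) A $[0,1]$-valued martingale with mean $p$ has expected maximum at most $Kp+\tau$.

(c) A polynomial $p$ of degree at most $k$ on an interval of length $L$ satisfies $\|p'\|_\infty\le2k^2\|p\|_\infty/L$.

(d) Uniform bounds on $R_\alpha$ for successive conditional laws multiply. Moreover, $\mu(E)\le e^\epsilon\mu'(E)+R_\alpha(\mu\|\mu')e^{-(\alpha-1)\epsilon}$.

Part (a) is Burkholder's inequality [16] followed by Minkowski's inequality. Part (b) follows by integrating Doob's bound $\Pr(\max\ge u)\le p/u$ over $[e^{-K},1]$. Part (c) is Markov's polynomial inequality [17], and (d) is standard Rényi accounting [18].

**Lemma A.2 (Properties of the recursion).**

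(a) $r_t\le2\sqrt m\,P^t(x,\cdot)$ for all $t\le3m$. In particular, $v(x)\le4m$.

(b) Let $K\le m\le T$ and $w=\lfloor m/K\rfloor$. For each $x$ there is an integer $t_1\in[2m,3m-w]$ such that, with $t_2=t_1+w$,
$$\hat v(x):=\sum_j\sum_{s<t_1}\frac{h_{s,t_2}(j)^2}{P^{t_2}(x,j)}\ \ge\ \frac{v(x)}2-\tau .$$

*Proof.* (a) We have $b_sP^{t-s}\le P^t(x,\cdot)$, and at most $m$ of the $b_s$ are nonzero. By induction and Minkowski's inequality,
$$r_t\le\big(\sqrt m+\kappa\sqrt{3m}\cdot2\sqrt m\big)P^t(x,\cdot)\le2\sqrt m\,P^t(x,\cdot).$$

(b) Put $|f|_t^2=\sum_jf(j)^2/P^t(x,j)$. If $f$ vanishes wherever $P^s(x,\cdot)$ does, Cauchy–Schwarz gives $|fP^{t-s}|_t\le|f|_s$. For $2m\le t_1\le t\le3m$, it follows that
$$|r_t|_t^2\le\sum_{s<t_1}|h_{s,t}|_t^2+\kappa^2\sum_{t_1\le s<t}|r_s|_s^2 .$$
The first sum is at most $|r_{t_1}|_{t_1}^2$, and $\kappa^2m\le1/16$. Induction therefore gives $|r_t|_t^2\le2|r_{t_1}|_{t_1}^2$. Substituting this back,
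$$|r_{t_1+w}|_{t_1+w}^2\le\sum_{s<t_1}|h_{s,t_1+w}|_{t_1+w}^2+\tfrac18|r_{t_1}|_{t_1}^2 .$$
Iterate over $t_1=3m-w,3m-2w,\dots,3m-Kw$. For the best of these choices, $v(x)\le\frac87\hat v(x)+4m\,8^{-K}$. ∎

The next lemma uses analyticity of the heat kernel in time, an idea also found in Davies [19].

**Lemma A.3 (Harnack inequality in time).** Let $P=P^\top$. If $s$ is even and $|s|\le t/\Gamma$, then for all $j,k$,
$$P^t(j,k)\le4P^{t+s}(j,k)+\tau .$$

*Proof.* Assume $s\ne0$, so that $t\ge2\Gamma$. Let $(\lambda_i,\varphi_i)$ be orthonormal eigenpairs of $P$, omitting zero eigenvalues. For a fixed state $u$, consider the entire functions
$$\sum_i|\lambda_i|^z\varphi_i(j)\varphi_i(u),\qquad \sum_i\operatorname{sgn}(\lambda_i)^t|\lambda_i|^{t-z}\varphi_i(u)\varphi_i(k).$$
At even integers $0<z<t$, they equal $P^z(j,u)$ and $P^{t-z}(u,k)$. Both are bounded by $1$ on $|z-t/2|\le t/2$. By Cauchy's estimates, their degree-$K$ Taylor polynomials $f,g$ at $t/2$ approximate them within $2^{-K}$ on $[t/4,3t/4]$.

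Let $\mathcal R$ be the set of even integers in $[3t/8,5t/8]$, and let $A$ be the maximum of $|fg|$ on that interval. We claim that
$$\sum_{z\in\mathcal R}|f(z+s)g(z)|\ge\tfrac14\sum_{z\in\mathcal R}|f(z)g(z)|. \tag{4}$$
We may assume $A>0$. By Lemma A.1(c), $|fg|\ge A/2$ on a subinterval of length $t/(64K^2)$. This subinterval contains at least $t/(256K^2)$ even integers, so $\sum_{\mathcal R}|fg|\ge tA/(512K^2)$.

At most $3K^2|s|$ points of $\mathcal R$ lie within distance $2K|s|$ of a complex root of $f$. They contribute at most $3K^2tA/\Gamma$, which is less than half of $\sum_{\mathcal R}|fg|$. At every other point, factoring $f$ gives
$$|f(z+s)|\ge(1-1/(2K))^K|f(z)|\ge|f(z)|/2.$$
This proves (4).

Divide (4) by $|\mathcal R|$ and sum over $u$. The Chapman–Kolmogorov identity gives
$$P^{t+s}(j,k)+3n2^{-K}\ge\tfrac14\big(P^t(j,k)-3n2^{-K}\big).$$
Finally, $15n2^{-K}\le\tau$. ∎

Both attacks use *public randomness*, independent of the chain and the noise, to choose the queries and the pair of neighboring datasets. A privacy inequality that holds for each value of this randomness also holds after averaging over it.

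The beacons are built by correlated sampling with an exponential race, as in [20]. Put $\beta=1/(32K^2)$. Fix unit vectors $\phi_1,\dots,\phi_n$ in dimension $O(K^5)$ with $|\langle\phi_j,\phi_k\rangle|\le\beta/4$ for $j\ne k$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

Let $\mathcal T$ be a set of $w\le T$ times and let $Q_t$, $t\in\mathcal T$, be stochastic matrices. Draw public independent standard exponentials $E_1,\dots,E_n$, and set
$$H_t(u)=\arg\min_jE_j/Q_t(u,j).$$
The *beacon* reports $\frac12\phi_{H_t(i_t)}$ at time $t\in\mathcal T$, in coordinates reserved for it.

**Lemma A.4 (Labels from beacons).** Suppose $w\ge2^{17}\sigma^2K^5$. There is a label $J\in[n]\cup\{\bot\}$ that depends only on $(i_t)_{t\in\mathcal T}$, the beacon noise and public randomness, with the following properties. Except with probability $\tau$, it equals a label computed by the observer. Moreover,
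$$\bar Q_j-\frac{Q_j^*}{32K}-\tau\ \le\ \Pr(J=j\mid\text{path})\ \le\ \bar Q_j,$$
where $\bar Q_j$ and $Q_j^*$ are the average and the maximum of $Q_t(i_t,j)$ over $t\in\mathcal T$.

In particular, suppose that under some law of the path these values form a martingale with mean $p$, in either time direction. Then $p/2-2\tau\le\Pr(J=j)\le p$.

*Proof.* Condition on the path. Let $F_j$ be the fraction of times $t\in\mathcal T$ with $H_t(i_t)=j$. Since $H_t(u)$ has law $Q_t(u,\cdot)$, we have $\mathbb EF_j=\bar Q_j$.

The minimum defining $H_t(u)$ is standard exponential. If $F_j>0$, then either $E_j\le KQ_j^*$ or one of these minima exceeds $K$. Hence
$$\mathbb E(F_j-\beta)_+\ge\bar Q_j-\beta\Pr(F_j>0)\ge\bar Q_j-\beta(KQ_j^*+Te^{-K}).$$

The observer computes $\tilde F_j=\frac2w\sum_{t\in\mathcal T}\langle y_t,\phi_j\rangle$. This differs from $F_j$ by a term of size at most $\beta/4$ plus a centered Gaussian of variance $4\sigma^2/w$. With probability at least $1-2ne^{-K}$, all $n$ Gaussians have size at most $\beta/4$. This event depends only on the noise, and on it
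$$(F_j-\beta)_+\le(\tilde F_j-\beta/2)_+\le F_j.$$
On this event, draw $J=j$ with probability $(\tilde F_j-\beta/2)_+$, and $J=\bot$ with the remaining probability. Off this event, put $J=\bot$. The observer makes the same draw whenever these probabilities sum to at most one, and otherwise outputs $\bot$. The two bounds follow. The last assertion follows from Lemma A.1(b). ∎

**Lemma A.5 (Violating privacy).** Let $i_0$ be uniform.

(a) Let $S^0,S^1$ be neighbors. Suppose that under each of them, a random variable $U$ equals a statistic of the observer except with probability $(nT)^{-2}$. Suppose $\mathbb Ee^U\le1$ under $S^0$. Under $S^1$, suppose $U$ is conditionally Gaussian given a $\sigma$-field containing $i_0$, with conditional mean $A\le T$. If $\mathbb E[A\mid i_0=x_0]\ge K$ for some $x_0$, the transcript is not $(1,1/(nT))$-private.

(b) For $g_t(\cdot;z)=z$ on the unit ball, $(1,1/(nT))$-privacy implies $\sigma^2\ge1/K$.

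*Proof.* (a) We have $\Pr(A\ge K/2\mid i_0=x_0)\ge K/(2T)$. Thus $\{U\ge K/2\}$ has probability at least $K/(4nT)$ under $S^1$, and at most $e^{-K/2}$ under $S^0$. Privacy would imply
$$\frac K{4nT}\le e^{1-K/2}+\frac{e+1}{(nT)^2}+\frac1{nT},$$
which is false.

(b) Compare the zero dataset with one whose only nonzero entry is the first unit vector. Considering whether the first coordinate of $y_0$ is at least $1$ gives $1/(2n)\le e^{1-1/(2\sigma^2)}+1/(4n)$. This implies the claim. ∎

## B Proofs for General Markov Chains

### B.1 Proof of Theorem 2

Let $\alpha=1+\lceil8\ell/\epsilon\rceil$ and $B=4m+V_a(m,\kappa,T/\ell)$. For large enough $C$, the hypothesis gives
$$\sigma\ge6/\kappa,\qquad \sigma^2\ge4608\,\alpha^2B .$$

**Step 1: One block.** Consider times $0,\dots,3m-1$ and a chain $(X_t)$ conditioned on $X_0=x$ and $X_{3m}=x'$. Let $g_t(k)$ and $g'_t(k)$ be the vectors reported in state $k$ by two mechanisms. They are functions of the earlier outputs, and we assume that they agree unless $k=a$ and $t\in I$. We show that the two output laws satisfy
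$$R_\alpha\le\exp\big(1152\,\alpha^2v(x,x')/\sigma^2\big),\qquad v(x,x'):=\Big(\frac{r_{3m}(x')}{P^{3m}(x,x')}\Big)^2. \tag{5}$$

In this step, expectations and norms refer to the measure under which the $y_t$ are independent $\mathcal N(0,\sigma^2\mathrm{Id})$. Define
$$\lambda_t(k)=\exp\Big(\frac{\langle g_t(k),y_t\rangle}{\sigma^2}-\frac{\|g_t(k)\|^2}{2\sigma^2}\Big),\qquad \pi_0=e_x,\qquad \pi_{t+1}=(\pi_t\odot\lambda_t)P,$$
where $\odot$ is the entrywise product. Define $\lambda_t'$ and $\pi_t'$ likewise. The output densities are $L=\pi_{3m}(x')/P^{3m}(x,x')$ and $L'=\pi'_{3m}(x')/P^{3m}(x,x')$.

For every integer $p$,
$$\mathbb E[\lambda_t(k)^p\mid y_{<t}]=e^{p(p-1)\nu/2},\qquad \nu=\|g_t(k)\|^2/\sigma^2\le\sigma^{-2}.$$
Each of $L$, $L'$ and $\pi'_s(a)/P^s(x,a)$ is an average over paths of products of at most $3m$ such factors. By Jensen's inequality, its $p$-th moment is at most $2$ whenever $p(p-1)\le16\alpha^2$. Also,
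$$\mathbb E[(\lambda_t(k)-1)^4\mid y_{<t}]=e^{6\nu}-4e^{3\nu}+6e^\nu-3\le16/\sigma^4 .$$

Put $\Delta_t=\pi_t-\pi'_t$. Then
$$\Delta_t=\sum_{s<t}M_sP^{t-s},\qquad M_s=\Delta_s\odot(\lambda_s-1)+\pi'_s\odot(\lambda_s-\lambda'_s).$$
The $M_s$ are martingale differences, and the preceding estimates give
$$\|M_s(k)\|_4\le\frac2\sigma\|\Delta_s(k)\|_4+\frac8\sigma b_s(k).$$
We claim that $\|\Delta_t(j)\|_4\le24r_t(j)/\sigma$. If this holds before time $t$, then $\|M_s(k)\|_4\le\frac8\sigma(b_s+\kappa r_s)(k)$ for $s<t$, because $6/\sigma\le\kappa$. Hence $\|(M_sP^{t-s})(j)\|_4\le8h_{s,t}(j)/\sigma$, and Lemma A.1(a) proves the claim at time $t$. In particular, $\|L-L'\|_4^2\le576\,v(x,x')/\sigma^2$.

For $u>0$, Taylor's formula gives
$$u^\alpha\le1+\alpha(u-1)+\tfrac{\alpha^2}2(u-1)^2(1+u^{\alpha-2}).$$
Take $u=L/L'$, multiply by $L'$ and integrate. Hölder's inequality yields
$$R_\alpha\le1+\tfrac{\alpha^2}2\|L-L'\|_4^2\big(\|1/L'\|_2+\|L^{\alpha-2}\|_4\|(L')^{1-\alpha}\|_4\big)\le1+2\alpha^2\|L-L'\|_4^2 .$$
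This proves (5).

**Step 2: Four hybrid comparisons.** Extend the queries by zero after time $T-1$. Partition time into $[0,m)$ and the three classes
$$\bigcup_{k\ge0}\big((3k+o)m+I\big),\qquad o=0,1,2.$$
Replace $z_a$ by $z_a'$ on one part at a time. We show that each replacement is $(\epsilon/4,2e^{-\ell})$-indistinguishable. Chaining the four inequalities then gives $(\epsilon,8e^{3/4}e^{-\ell})$-privacy, which suffices.

For $[0,m)$, condition on the entire path. Gaussian composition gives $R_\alpha\le e^{2\alpha^2m/\sigma^2}\le e^\ell$. Apply Lemma A.1(d) and average over paths.

For class $o$, put $s_k=(3k+o)m$ and condition on the states $(i_{s_k})_k$. The intervening segments are independent bridges. Given the earlier outputs, each block is therefore covered by Step 1. The outputs before $s_0$ have the same law in both hybrids. Consequently,
$$R_\alpha\le\exp(1152\,\alpha^2\Sigma/\sigma^2),\qquad \Sigma=\sum_{k:\,3mk<T}v_k,\qquad v_k=v(i_{s_k},i_{s_{k+1}}).$$
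If $\Sigma\le4\ell B$, this is at most $e^\ell$, and Lemma A.1(d) gives conditional $(\epsilon/4,e^{-\ell})$-indistinguishability. It remains to show that $\Pr(\Sigma>4\ell B)\le e^{-\ell}$.

**Step 3: The total leakage.** We use Khas'minskii's moment argument [21]. Lemma A.2(a) gives $v_k\le4m$, and $\mathbb E[v_k\mid i_{s_k}]=v(i_{s_k})$.

Split the blocks into $\ell$ consecutive groups of at most $\lceil T/(3m\ell)\rceil$ blocks. Given the path up to the end of block $k$, the expected sum of $v_{k'}$ over $k'\ge k$ in the same group is at most $B$. Let $\Sigma'$ be the sum over one group. Bounding its $p$-th power by $p!$ times a sum over ordered indices, and conditioning successively, gives
$$\mathbb E[(\Sigma')^p\mid\text{path up to the start of the group}]\le p!\,B^p .$$
Thus the conditional expectation of $e^{\Sigma'/(2B)}$ is at most $2$, and $\mathbb Ee^{\Sigma/(2B)}\le2^\ell$. Markov's inequality gives $\Pr(\Sigma>4\ell B)\le2^\ell e^{-2\ell}\le e^{-\ell}$. ∎

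### B.2 Proof of Theorem 3

Lemma A.5(b) gives $\sigma^2\ge1/K$. Suppose $m\ge C\sigma^2K^6$ and $V:=V_a(m,\kappa_m,T)>10^4Km$. Since $v\le4m$, this forces $3m<T$. Let $x_0$ attain the maximum defining $V$. Put $\kappa=\kappa_m$ and $w=\lfloor m/K\rfloor$. For large $C$, Lemma A.4 applies to windows of length $w$ and $m$.

For $\theta\in\{0,1\}$, let $S^\theta$ have entries $z_k=(k,\theta\,\mathbb I_{[k=a]})$. We treat each of the $\lfloor T/(3m)\rfloor$ complete blocks separately, with fresh public randomness.

**Step 1: The queries.** Write $X_0,\dots,X_{3m}$ for the chain in one block. Let $\mu_t$ be the law of $X_t$ given $i_0=x_0$. The block has three phases.

1. During $[0,m)$, run a beacon with $Q_t(u,x)=\Pr(X_0=x\mid X_t=u,\ i_0=x_0)$, choosing undefined rows arbitrarily. Call its label $J$. If $J=\bot$, abandon the block. Otherwise take $b,r,h$ from Definition 2 and $t_1,t_2$ from Lemma A.2(b), with starting state $J$.

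2. During $[m,t_1)$, use one separate coordinate, whose output we write as $\sigma\zeta_t$. Choose the query so that
$$\zeta_t=\kappa\big(\chi_t(X_t)+\theta\,\mathbb I_{[t\in I,\,X_t=a]}\big)+\xi_t,\qquad \chi_t(k)=\sum_{m\le s<t}\frac{h_{s,t}(k)}{r_t(k)}\zeta_s . \tag{6}$$
Here $\xi_t$ denotes the standard Gaussian noise in that coordinate. Note that $h_{s,t}=0$ for $s<m$.

3. During $[t_1,t_2)$, run an independent beacon with $Q_t=P^{t_2-t}$. Call its label $J'$.

All remaining queries are zero. If neither label is $\bot$, define
$$\omega_s=\frac{\kappa\,h_{s,t_2}(J')}{P^{t_2}(J,J')},\qquad Z=\sum_{m\le s<t_1}\omega_s\zeta_s .$$
Otherwise put $\omega=0$ and $Z=0$. Lemma A.2(a) gives $\|\omega\|\le1/2$. Let $U$ be the sum over blocks of $Z/16-\|\omega\|^2/128$.

**Step 2: Validity of the test.** Condition on the path and all labels. They are independent of the noise in (6). Equation (6) has the form $\zeta=\kappa B\zeta+\kappa\theta\iota+\xi$, where $\|\iota\|\le\sqrt m$ and $B$ has at most $2m$ rows, each of norm at most one. Thus $\|\kappa B\|_{\rm op}\le1/2$. It follows that $\zeta$ is Gaussian, with covariance at most $4\,\mathrm{Id}$ and mean of norm at most $\theta/2$. Different blocks are conditionally independent.

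Under $S^0$ we obtain $\mathbb Ee^U\le1$. Under $S^1$, the variable $U$ is conditionally Gaussian with conditional mean $A\le T$.

The actual mechanism uses the observer's labels and clips the scalar query to $[-1,1]$. Each $\chi_t(X_t)$ is conditionally Gaussian with mean of size at most $1/2$ and variance at most $4$. Hence $|\chi_t(X_t)|\le K$ except with probability $\tau$. In that case no clipping occurs, since $\sigma\kappa(K+1)\le1$. The actual run therefore agrees with the one described above except with probability $3T\tau\le(nT)^{-2}$.

**Step 3: The signal.** Now let $\theta=1$ and condition on $i_0=x_0$. Fix a state $x$, and take $b,r,h,t_1,t_2$ for this starting state.

Given $X_m$, the values $Q_t(X_t,x)$ of the first beacon form a reverse martingale with mean $\Pr(X_0=x\mid X_m)$. Lemma A.4 and the Markov property give, for $s\ge m$,
$$\tfrac12\mu_0(x)P^s(x,k)-2\tau\mu_s(k)\le\Pr(J=x,X_s=k)\le\mu_0(x)P^s(x,k). \tag{7}$$
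Similarly, given $J=x$, $X_{t_1}=k$ and the past, the label $J'$ equals $j$ with a probability $R(k,j)$ satisfying
$$\tfrac12P^w(k,j)-2\tau\le R(k,j)\le P^w(k,j). \tag{8}$$

For $m\le t<t_1$, put $f_t(k)=\kappa^{-1}\mathbb E[\zeta_t;\,J=x,X_t=k]$. By (6) and the Markov property,
$$f_t(k)=\mathbb I_{[t\in I,\,k=a]}\Pr(J=x,X_t=a)+\kappa\sum_{m\le s<t}\frac{h_{s,t}(k)}{r_t(k)}(f_sP^{t-s})(k).$$
The coefficients are nonnegative. Also, $\sum_sh_{s,t}(k)^2/r_t(k)=r_t(k)$ and $\kappa\sum_sh_{s,t}(k)/r_t(k)\le1/2$. Induction using (7) therefore gives
$$f_t\ge\tfrac12\mu_0(x)(b_t+\kappa r_t)-4\tau\mu_t .$$
The vector $b_s+\kappa r_s$ has total mass at most $3/2$. With (8), we get
$$\mathbb E[\zeta_s;\,J=x,J'=j]=\kappa(f_sP^{t_1-s}R)(j)\ge\kappa\big(\tfrac14\mu_0(x)h_{s,t_2}(j)-6\tau\big).$$
Moreover, (7) and (8) give $\Pr(J=x,J'=j)\le\mu_0(x)P^{t_2}(x,j)$. Summing over $s$, $x$ and $j$,
$$\mathbb EZ\ge\frac{\kappa^2}4\sum_x\mu_0(x)\hat v(x)-2n^2\tau,\qquad \mathbb E\|\omega\|^2\le\kappa^2\sum_x\mu_0(x)\hat v(x).$$

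Finally, sum over blocks and use Lemma A.2(b). At most one block in the definition of $V$ is incomplete, and it contributes at most $4m$. Thus
$$\mathbb E[A\mid i_0=x_0]\ge\frac{V-4m}{4096\,m}-1\ge K .$$
By Lemma A.5(a), this contradicts privacy. ∎

## C Proofs for Symmetric Chains and Population Risks

We first record some facts for symmetric $P$. For the two-sided chain with uniform marginals, put
$$q_a(s,t)=\sum_{x,j}\frac{P^s(x,a)^2P^t(a,j)^2}{P^{s+t}(x,j)}=n\,\mathbb E\big[\Pr(X_0=a\mid X_{-s},X_t)^2\big].$$
By the Markov property, the conditional probability is unchanged if we condition on all states outside $(-s,t)$. Jensen's inequality therefore gives
$$q_a(s,t)\le q_a(m)\quad(s,t\ge m),\qquad 1\ge q_a(m)\ge P^{2m}(a,a)\ge1/n . \tag{9}$$
The spectral decomposition gives $P^{t}(a,a)\le P^{s}(a,a)$ for even $s\le t$, and $|P^t(x,j)-1/n|\le(1-\gamma)^t$. Together with the last inequality of (9), this shows that
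$$T'/(2n)\le N_a(T')\le\lceil T'\rceil/n+1/\gamma . \tag{10}$$

### C.1 Proof of Theorem 4(a)

Take $\kappa=1/(70\sqrt{\Gamma m})$. By Theorem 2, it suffices to prove that, for $T'\le T$,
$$V_a(m,\kappa,T')\le9m+4N_a(T')q_a(m). \tag{11}$$
Write $r^0,v^0$ for the quantities of Definition 2 with $\kappa=0$.

**Step 1: Removing the feedback.** Fix $s\le3m$ and a state $k$. For $u\in I$ with $u<s$, put $p(u)=P^u(x,a)P^{s-u}(a,k)$. Let $\Sigma=\sum_up(u)/\sqrt{s-u}$.

Fix such a $u$ and let $\rho=s-u\le2m$. If $u'-u$ is even and $|u'-u|\le\rho/(2\Gamma)$, applying Lemma A.3 to both factors gives $p(u)\le16p(u')+9\tau$. Moving toward the farther end of $I$, we find at least $\rho/(4\Gamma)$ such indices $u'\in I$. All of them satisfy $0<s-u'\le2\rho$. Averaging over them,
$$p(u)\le100\Gamma\,\Sigma/\sqrt{s-u}+9\tau .$$
Multiply by $p(u)\le1$, sum over $u$ and take square roots. With $\tau_1=3\sqrt{m\tau}$, this gives
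$$r^0_s\le10\sqrt\Gamma\sum_{u<s}\frac{b_uP^{s-u}}{\sqrt{s-u}}+\tau_1 .$$
Multiply by the doubly stochastic matrix $P^{t-s}$. Young's convolution inequality and $\sum_{i\le3m}i^{-1/2}\le2\sqrt{3m}$ yield
$$\Big(\sum_{s<t}(r^0_sP^{t-s})(j)^2\Big)^{1/2}\le20\sqrt{3\Gamma m}\;r^0_t(j)+\sqrt{3m}\,\tau_1 .$$

We now show by induction that $r_t\le2r^0_t+\tau_1$. Assuming this before time $t$, recursion (3) gives
$$r_t\le r^0_t+\kappa\big(40\sqrt{3\Gamma m}\;r^0_t+3\sqrt{3m}\,\tau_1\big)\le2r^0_t+\tau_1 .$$
Consequently $r_t(j)^2\le4r^0_t(j)^2+2\tau_1r_t(j)$. By Lemma A.2(a),
$$v(x)\le4v^0(x)+4n\sqrt m\,\tau_1\le4v^0(x)+1/T. \tag{12}$$

**Step 2: Summing over blocks.** From the definition and (9),
$$v^0(x)\le\sum_{s\in I}P^s(x,a),\qquad \sum_xv^0(x)=\sum_{s\in I}q_a(s,3m-s)\le m\,q_a(m).$$
Start the chain anywhere, and let $t_a$ be its first visit to $a$. We bound $\mathbb E\sum_{3mk<T'}v^0(i_{3mk})$.

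The terms with $3mk<t_a$ contribute at most the expected number of visits to $a$ in the middle thirds of those blocks. Only the last such block can contain a visit, so their contribution is at most $m$.

For the other terms, condition on $t_a$. By symmetry, they contribute
$$\sum_xv^0(x)\sum_{k:\,t_a\le3mk<T'}P^{3mk-t_a}(x,a).$$
The inner sum counts expected visits to $a$ along an arithmetic progression. Restarting at the first such visit bounds it by $\sum_{3mk<T'}P^{3mk}(a,a)$. Each interval $(3m(k-1),3mk]$ contains at least $m$ even integers, so this is at most $1+N_a(T')/m$.

Hence $V_a(m,0,T')\le2m+N_a(T')q_a(m)$. Together with (12), this proves (11). ∎

### C.2 Proof of Theorem 4(b)

Again $\sigma^2\ge1/K$. Let $m=\lceil C\sigma^2K^9\rceil$, $w=\lfloor m/(2\Gamma)\rfloor$ and $W=2w$, with $C$ large enough for Lemma A.4. Fix $a$ and write $N=N_a(T)$ and $q=q_a(m)$. It suffices to show that $Nq\le10^6Km$. Suppose otherwise. Then $T\ge Nq>2W$.

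**Step 1: The datasets.** Let $H,H'$ be independent exponential-race maps for the single matrix $Q=P^m$. Let $S^\theta$ have entries
$$z_u=\Big(\tfrac12\phi_{H(u)},\ \tfrac12\phi_{H'(u)},\ \frac{\sigma\theta}{\sqrt m}\,\mathbb I_{[u=a]}\Big).$$
They lie in the unit ball, and $S^0,S^1$ are neighbors.

For $W\le t<T-W$, let $J_t$ be the label obtained from the first component at times $t-2,t-4,\dots,t-W$. Let $J'_t$ be the label obtained from the second component at times $t+2,t+4,\dots,t+W$. These two labels are independent given the path. Put
$$p(j,j')=\frac{P^m(j,a)P^m(a,j')}{P^{2m}(j,j')}\in[0,1],\qquad \psi_t=p(J_t,J'_t),$$
with $\psi_t=0$ if either label is $\bot$.

**Step 2: Uniform start.** Given $i_t=a$, the past and the future are independent chains with matrix $P$ started at $a$. Moreover, $P^{m-s}(i_{t+s},j)$ is a martingale in $s$ with mean $P^m(a,j)$. For either beacon, Lemmas A.3 and A.1(b) give
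$$\mathbb E[\bar Q_j\mid i_t=a]\ge\tfrac14\big(P^m(a,j)-\tau\big),\qquad \mathbb E[Q_j^*\mid i_t=a]\le4KP^m(a,j)+5\tau .$$
By Lemma A.4, each label equals $j$ with conditional probability at least $P^m(a,j)/8-2\tau$. Therefore
$$\mathbb E[\psi_t\mid i_t=a]\ge q/64-n^2\tau\ge q/100 . \tag{13}$$
Unconditionally, $\Pr(J_t=j,J'_t=j')$ is at most the average of $P^{2m+s+s'}(j,j')/n$ over $s,s'\in\{2,4,\dots,W\}$. Lemma A.3 gives
$$n\,\mathbb E\psi_t^2\le4q+n^2\tau\le5q . \tag{14}$$

**Step 3: Start at $a$.** Write $\mathbb E_u$ for expectation given $i_0=u$. Let $\mathcal G(u)=\sum_{t<T-2W}P^t(a,u)$. By symmetry and restarting at the first visit to $a$, we have $\mathcal G(u)\le N$. From (14),
$$\mathbb E_a\sum_t\psi_t^2=\sum_u\mathcal G(u)\,\mathbb E_u\psi_W^2\le5Nq .$$
From (13) and $\mathbb E_u[\psi_W;i_W=a]\le P^W(u,a)$,
$$\mathbb E_a\sum_t\psi_t\mathbb I_{[i_t=a]}\ge\frac{Nq}{100}-\sum_u\big(N-\mathcal G(u)\big)P^W(u,a)\ge\frac{Nq}{100}-2W .$$
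The last step uses $\sum_u\mathcal G(u)P^W(u,a)=\sum_{W\le t<T-W}P^t(a,a)\ge N-2W$.

Let $\sigma\zeta_t$ be the last coordinate of $y_t$, and put $\lambda=1/(1000\sqrt m)$. Define
$$U=\sum_t\big(\lambda\psi_t\zeta_t-\lambda^2\psi_t^2/2\big).$$
Given the path and labels, $U$ is Gaussian. Under $S^0$ we have $\mathbb Ee^U=1$. Under $S^1$, its conditional mean $A$ is at most $T$, and
$$\mathbb E_aA\ge\frac1{1000m}\Big(\frac{Nq}{100}-2W-\frac{Nq}{400}\Big)\ge K .$$
The observer computes $U$ except with probability $2T\tau$. By Lemma A.5(a), this contradicts privacy. ∎

### C.3 Proof of Proposition 5

(a) Here $q_a(m)=1/n$ and $N_a(T)=1+(T-1)/n$.

(b) We have $\gamma\asymp L^{-2}$, so (10) gives $N_a(T)\asymp T/n$. The quantity $q_a(m)$ factors over coordinates. It therefore suffices to show that $q_a(m)\asymp m^{-1/2}+L^{-1}$ for $k=1$, and then to minimize over $m$. The lower bound follows from (9).

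For the upper bound, translation invariance gives
$$q_a(m)=\mathbb E\sum_j\Pr(X_0=j\mid X_{-m},X_m)^2\le\mathbb E\max_j\Pr(X_0=j\mid X_{-m},X_m).$$
The integer displacements over the two halves are $B_1-m$ and $B_2-m$, where $B_1,B_2$ are independent $\mathrm{Bin}(2m,1/2)$ variables with mass function $p$. Revealing $B_1+B_2$ can only increase the right-hand side.

Given $B_1+B_2=s$, the law of $B_1$ is unimodal with a mode at $\lfloor s/2\rfloor$. Each residue class modulo $L$ therefore has mass at most $1/L$ plus twice the modal mass. The expected modal mass is
$$\sum_sp(\lfloor s/2\rfloor)\,p(\lceil s/2\rceil)\le2\max p\le2/\sqrt m .$$

(c) The largest nontrivial absolute eigenvalues are $1-1/n$, $1-1/(n-1)$ and $1-1/n$. By (10), $N_a(T)\asymp n$ in all three cases.

For the first chain, the states within a half have identical rows and columns. Every bridge probability is thus at most $2/n$, and so is $q_a(1)$.

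For the second, let $a$ be the hub, and let $E$ be the event that $X_{-m}$ and $X_m$ lie in different groups. This requires a visit to $a$, so $\Pr(E)\le2m/n$. On the other hand, $\Pr(E\mid X_0=a)=\frac12(1-P^m(a,a))^2\ge1/8$. By Cauchy–Schwarz,
$$q_a(m)\ge n\Pr(E,X_0=a)^2/\Pr(E)\ge1/(128m).$$

For the third, $q_a(m)\ge P^{2m}(a,a)\ge1/2$ for $m\le n/4$, while $\Phi\le1+N_a(T)$. Minimizing over $m$ gives the three claims.

(d) For $t\ge m_0=\lceil n\log(2n)\rceil$, all entries of $P^t$ lie in $[1/(2n),3/(2n)]$. Thus $q_a(m_0)\le5/n$. Also $N_a(T)\le T/n+n$, so $\Phi=O(n\log n)$.

Now let $m\ge2m_0$ and $\kappa=\kappa_m$. For $m+n\le s<2m$ and $1\le k\le n$,
$$r_s(a+k)\ge b_{s-k}(a)P^k(a,a+k)\ge1/(8n).$$
Hence every entry of $r_{3m}$ is at least $\kappa\sqrt{m-n}/(8n)\ge c/n$. This gives $v\ge c$ and $V_a(m,\kappa_m,T)\ge cT/m$. Apply Theorem 3 with $m=\max\{2m_0,\lceil C\sigma^2K^6\rceil\}$. It forces $m\ge cn^{3/2}/\sqrt K$, which proves the claim. ∎

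### C.4 Proof of Theorem 6

(a) Fix $\mathbf u=(\mathbf w,\mathbf v)$ and put $\Lambda(\mathbf u';z)=f(\mathbf w',\mathbf v;z)-f(\mathbf w,\mathbf v';z)$. This function is convex and $2G$-Lipschitz in $\mathbf u'$, and $\Lambda(\mathbf u';z)\le\langle g(\mathbf u';z),\mathbf u'-\mathbf u\rangle$. Expanding $\|\mathbf u_{t+1}-\mathbf u\|^2$ and summing gives
$$\frac1T\sum_t\mathbb E\Lambda(\mathbf u_t;z_{i_t})\le\frac{D^2}{2\eta T}+\frac{\eta G^2(1+d\sigma^2)}2 .$$

Replace $z_j$ by an independent copy, keeping the path and the noise. Let $\delta_t^{(j)}$ be the distance between the two runs at time $t$. Monotonicity of $g$ gives the recursion used in [1]:
$$(\delta_{t+1}^{(j)})^2\le(\delta_t^{(j)})^2+4\eta^2G^2+4\eta G\,\delta_t^{(j)}\mathbb I_{[i_t=j]}.$$
Summing and solving the resulting quadratic inequality for $\max_{s\le t}\delta_s^{(j)}$ yields
$$\delta_t^{(j)}\le2\eta G\sqrt T+4\eta G\,\#\{s<t:i_s=j\}.$$

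Condition on the path and take $j=i_t$. The modified iterate has the same law as $\mathbf u_t$ and is independent of $z_{i_t}$. Therefore
$$\mathbb E\,\mathbb E_z\Lambda(\mathbf u_t;z)\le\mathbb E\Lambda(\mathbf u_t;z_{i_t})+2G\,\mathbb E\delta_t^{(i_t)} .$$
The expected number of pairs $s<t<T$ with $i_s=i_t$ is at most $TN$. Average over $t$, use convexity and maximize over $\mathbf u$ to get
$$\triangle^w\le\frac{D^2}{2\eta T}+\eta G^2\Big(\frac{1+d\sigma^2}2+4\sqrt T+8N\Big)\le\frac{D^2}{2\eta T}+8\eta G^2M .$$
The stated step size gives the result.

(b) Let $\rho=\min\{1,\sigma\sqrt{d/T}\}$. Draw $z$ uniformly from $\{\pm\rho/\sqrt d\}^d$, and let $\mathcal D$ be the point mass at $z$. The transcript consists of $T$ independent $\mathcal N(z,\sigma^2\mathrm{Id})$ vectors. Any guess of the sign of $z_k$ is therefore wrong with probability at least $\Pr(\mathcal N(0,1)>1)>0.15$.

For $\|\mathbf w\|\le1$, the excess risk satisfies
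$$\langle\mathbf w,z\rangle+\rho\ge\frac\rho2\|\mathbf w+z/\rho\|^2\ge\frac\rho{2d}\,\#\{k:\mathbf w_kz_k\ge0\}.$$
Its expectation is at least $\rho/14$. Theorem 4(b) completes the proof.

(c) Let $m=\lceil\gamma^{-1}\log(2n)\rceil$. All entries of $P^m$ and $P^{2m}$ lie in $[1/(2n),3/(2n)]$, so $q_a(m)\le5/n$. By (10), $N_a(T/\ell)\le T/(\ell n)+2/\gamma$. Under the assumption on $T$, the right-hand side of Theorem 4(a) is $O(\ell T/(n\epsilon)^2)$, which proves privacy. Since $T\ge n^2$ and $N\le2T/n$, part (a) gives the risk bound. ∎
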